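# A Greedy Proof of the Bicriteria Bound for Covering Integer Programs with Multiplicity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *covering integer program (CIP)* asks for a cheapest integer vector $z$ with $Az\ge b$ and $0\le z\le d$, where the data are nonnegative and no entry of $A$ exceeds the requirement of its row. It is *column-restricted* if the non-zero entries within each column agree. Suppose the linear relaxation is feasible with optimum $y_*$, and let $\alpha$ be the largest number of non-zero entries in a column. Kolliopoulos proved that for a column-restricted CIP one can find in polynomial time an integer cover $z\le 12d$ of cost $O(y_*\log\alpha)$. We give a one-page proof from first principles: the greedy algorithm, allowed $2d_j$ copies of column $j$, returns a cover of cost at most $4(1+\ln\alpha)y_*$. No linear program is solved, and the argument uses neither randomization nor any earlier theorem. After a rescaling of the rows, the same algorithm attains the same bound without the column restriction.

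**Keywords:** covering integer programs, greedy algorithm, bicriteria approximation.

## 1 Introduction

Covering integer programs model the purchase of objects in limited supply so as to meet a list of requirements. One copy of object $j$ costs $c_j$ and contributes $A_{ij}$ towards requirement $b_i$, and $d_j$ copies are on offer. Set Cover and Minimum Knapsack are the best known examples. We work with the following definition.

**Definition 1.1** *A CIP $\mathcal P=(A,b,c,d)$ consists of a rational $m\times n$ matrix $A$, rational vectors $b>0$ and $c\ge0$, and a vector $d$ of positive integers, with $0\le A_{ij}\le b_i$ for all $i,j$. The task is to minimize $c^Tz$ over integer vectors with $Az\ge b$ and $0\le z\le d$. The* dilation *$\alpha$ is the largest number of non-zero entries in a column of $A$. The program is* column-restricted (a CCIP) *if there are numbers $\rho_j$ with $A_{ij}\in\{0,\rho_j\}$ for all $i,j$.*

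This includes the programs of Kolliopoulos [8], which satisfy $A_{ij}\le1\le b_i$. We assume throughout that the linear relaxation is feasible, and write $y_*$ for its optimum. A vector $z$ is a *$k$-relaxed solution* if $Az\ge b$ and $0\le z\le kd$. As usual, $O(\log\alpha)$ stands for $O(1+\log\alpha)$.

Any guarantee in terms of $y_*$ requires some relaxation. A knapsack example of Carr et al. [1] is

$$\min\{z_2:\ (1-1/M)z_1+z_2\ge1,\ \ 0\le z_1,z_2\le1\},\qquad M>1.$$

Here $y_*=1/M$, while for $k<2$ every integer $k$-relaxed solution costs $1$.

**Previous work.** Our subject is the main theorem of [8].

**Theorem 1.1** [8, Theorem 3.1] *There is a polynomial-time algorithm that computes, for any CCIP, an integer $12$-relaxed solution of cost $O(y_*\log\alpha)$.*

Chvátal [5] proved a logarithmic bound for the greedy algorithm on weighted Set Cover. Rajagopalan and Vazirani [10] extended it to $(0,1)$ matrices with integer requirements and multiplicity constraints. Dobson [6] and Fisher and Wolsey [7] analyzed greedy algorithms for general matrices under the exact constraints $z\le d$. Their ratios depend on the magnitudes of the coefficients.

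The proofs of Theorem 1.1 that we know all start by solving a linear program. The original one groups the columns by value and uses the fractional solution to divide each requirement among the groups. It discards the small shares, applies the theorem of [10] to each group, and scales up the combined solution. Chakrabarty, Grant and Könemann [2] refined this argument and replaced 12 by 10.

Kolliopoulos and Young [9] removed the column restriction, obtaining $z\le\lceil(1+\varepsilon)d\rceil$ at cost $O(\varepsilon^{-2}y_*\log\alpha)$ for $0<\varepsilon\le1$. Their reduction is short, but it rests on a rounding theorem of Srinivasan [11], proved with correlation inequalities and pessimistic estimators. Chen, Harris and Srinivasan [4] improved $\varepsilon^{-2}$ to $\varepsilon^{-1}$ by partial resampling. The most elementary rounding scheme we know with such dependence on $\alpha$ is the one analyzed by Chekuri and Quanrud [3]. It combines a Chernoff bound, a knapsack rounding lemma to repair violated rows, and the method of conditional expectations. Controlling the multiplicities then takes a further step, either the reduction of [9] or a strengthened relaxation.

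**Our results.** We prove that on a CCIP the greedy algorithm with doubled upper bounds finds an integer $2$-relaxed solution of cost at most $4H_\alpha y_*$, in at most $m+n$ iterations (Theorem 3.1). Here $H_\alpha=1+\frac12+\dots+\frac1\alpha\le1+\ln\alpha$. This implies Theorem 1.1, and by the example above the factor 2 cannot be lowered. As a supplement, we show that after its rows are rescaled any CIP can be treated by the same algorithm, at cost at most $4(1+\ln\alpha)y_*$ (Theorem 4.1).

**Significance of the contribution.** Up to the constant in the cost, both guarantees follow from [9]. What we contribute is the proof. Theorem 1.1 contains the logarithmic bound for weighted Set Cover, and our argument is only a few lines longer than the textbook proof of that special case. It needs no decomposition, no probability and no subroutine. Even the polynomial-time solvability of linear programs is not used.

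**Algorithmic techniques.** The greedy rule, the prices charged to the rows and the harmonic sum are those of [5, 10], which are the closest precedents for our proof. We add one observation. If a row is still uncovered, the columns that have reached their *doubled* bounds supply less than half of its requirement in any fractional solution. The columns still open to the algorithm therefore supply more than half, however close the row is to being covered. For this reason we never have to truncate coefficients to the residual requirements, and column-restricted matrices stay column-restricted. Doubling is a familiar device for a single knapsack row; see [1] and [3, Lemma 2.1].

Section 2 fixes notation, and Section 3 contains the whole proof of Theorem 1.1. Section 4 treats general CIPs, and Section 5 has closing remarks.

## 2 Preliminaries

Fix an optimal fractional solution $x$. It appears only in the analysis, and only through the relations

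$$Ax\ge b,\qquad 0\le x\le d,\qquad c^Tx=y_*.$$

The algorithm maintains an integer vector $z$. Its current value determines

$$U=\{i:(Az)_i<b_i\},\qquad F=\{j:z_j<2d_j\},\qquad s_j=\sum_{i\in U}A_{ij}.$$

Thus $U$ is the set of *uncovered* rows and $F$ is the set of *free* columns. As $z$ grows, $U$ and $F$ can only shrink, and each $s_j$ can only decrease.

## 3 The algorithm for CCIPs

The algorithm and the two lemmata below apply to every CIP. The column restriction is used once, at the end of the proof of Theorem 3.1.

ALGORITHM GREEDY_COVER($\mathcal P$)

*Step 1.* Set $z=0$.

*Step 2.* While $U\neq\emptyset$, choose $j\in F$ with $s_j>0$ that minimizes $c_j/s_j$, and call this ratio the *price* of the iteration. Add copies of column $j$ until $F$ or $U$ changes; that is, increase $z_j$ by

$$\delta=\min\Big\{2d_j-z_j,\ \min_{i\in U:\,A_{ij}>0}\Big\lceil\frac{b_i-(Az)_i}{A_{ij}}\Big\rceil\Big\}.$$

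*Step 3.* Output $z$.

**Lemma 3.1** *At the start of every iteration, each row $i\in U$ satisfies $\sum_{j\in F}A_{ij}x_j>b_i/2$.*

*Proof.* If $j\notin F$ then $x_j\le d_j=z_j/2$. Hence $\sum_{j\notin F}A_{ij}x_j\le(Az)_i/2<b_i/2$, whereas $(Ax)_i\ge b_i$. ∎

In particular, Step 2 always has a column to choose. Every iteration removes an element from $U$ or from $F$. So the algorithm stops after at most $m+n$ iterations, runs in polynomial time, and outputs an integer $2$-relaxed solution.

It remains to bound the cost. Let $p_i$ be the price of the iteration in which row $i$ becomes covered.

**Lemma 3.2** *The output satisfies $c^Tz\le2\sum_ip_ib_i$.*

*Proof.* An iteration of price $p$ costs $\delta c_j=p\sum_{i\in U}\delta A_{ij}$. We pay for it by charging each row of $U$ the amount $p$ per unit of coverage it receives. Prices never decrease, because $F$ never grows and no $s_j$ increases. So row $i$ pays at most $p_i$ per unit. It stops paying once it is covered, and by the choice of $\delta$ its coverage at that point is less than $b_i+\max_jA_{ij}\le2b_i$. ∎

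**Theorem 3.1** *On a CCIP whose linear relaxation has optimum $y_*$,* GREEDY_COVER *finds in polynomial time an integer $2$-relaxed solution of cost at most $4H_\alpha y_*$.*

*Proof.* Let $F_i$ be the set $F$ at the start of the iteration that covers row $i$. By Lemmata 3.2 and 3.1,

$$c^Tz\ \le\ 2\sum_ip_ib_i\ \le\ 4\sum_ip_i\sum_{j\in F_i}A_{ij}x_j\ =\ 4\sum_jx_j\sum_{i:\,j\in F_i}p_iA_{ij}.\tag{1}$$

Fix a column $j$. List the rows with $j\in F_i$ and $A_{ij}>0$ from the last covered to the first, breaking ties arbitrarily. There are at most $\alpha$ of them. Let $i$ be the $k$-th. At the start of the iteration that covers $i$, column $j$ is free and the first $k$ rows of the list are uncovered, so $s_j\ge k\rho_j=kA_{ij}$. The greedy choice gives $p_i\le c_j/s_j$, and so $p_iA_{ij}\le c_j/k$.

The last inner sum in (1) is therefore at most $c_jH_\alpha$. Hence $c^Tz\le4H_\alpha c^Tx=4H_\alpha y_*$. ∎

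A $2$-relaxed solution is also $12$-relaxed, so Theorem 1.1 is proved.

## 4 The algorithm for general CIPs

Without the column restriction the inequality $s_j\ge kA_{ij}$ can fail. We compensate by first weighting each row with the price at which it could be covered on its own. Scaling before a greedy algorithm appears in [6, 10]. Bounding the total cost of the single-row problems by $O(\alpha y_*)$, as in (5) below, is also the idea behind the repair step in [3].

**Theorem 4.1** *For any CIP whose linear relaxation has optimum $y_*$, one can find in polynomial time, without solving a linear program, an integer $2$-relaxed solution of cost at most $4(1+\ln\alpha)y_*$.*

*Proof.* For each row $i$, sort the columns with $A_{ij}>0$ by nondecreasing $c_j/A_{ij}$. Take $2d_j$ copies of each in turn until the row is covered, which happens because $Ad\ge b$. Let $w_i$ be the ratio of the last column taken.

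Rows with $w_i=0$ are covered at no cost by setting $z_j=2d_j$ whenever $c_j=0$. We make this assignment at the very end and delete those rows now. If no row remains, we are done. Otherwise multiply each remaining row $i$, together with $b_i$, by $w_i$, and keep the names $A,b,m$ for the result. This is a CIP for which $x$ is feasible, and whose columns have at most $\alpha$ non-zero entries. By the choice of $w_i$, each row now satisfies

$$\sum_{j:\,c_j<A_{ij}}2d_jA_{ij}\ <\ b_i\ \le\ \sum_{j:\,c_j\le A_{ij}}2d_jA_{ij}.\tag{2}$$

Run GREEDY_COVER on this program. Number the rows from the last covered to the first, and put $S_i=b_1+\dots+b_i$ and $S_0=0$.

Consider the start of the iteration that covers row $i$. Since $i\in U$, the right inequality of (2) shows that some column with $A_{ij}>0$ and $c_j\le A_{ij}$ is free. This column has $s_j\ge A_{ij}$, so

$$p_i\le1.\tag{3}$$

At the same moment rows $1,\dots,i$ are uncovered, and $c_j\ge p_is_j$ for all $j\in F$. Lemma 3.1 gives

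$$y_*\ \ge\ p_i\sum_{j\in F}s_jx_j\ =\ p_i\sum_{h\in U}\sum_{j\in F}A_{hj}x_j\ \ge\ p_iS_i/2.\tag{4}$$

Next, the left inequality of (2), together with $x\le d$ and $Ax\ge b$, yields

$$b_i/2\ <\sum_{j:\,A_{ij}\le c_j}A_{ij}x_j\ \le\sum_{j:\,A_{ij}>0}c_jx_j.\tag{5}$$

Summing (5) over the rows shows that $S_m<2\alpha y_*$, and in particular $y_*>0$.

By (3) and (4), $p_i\le g(S_i)$ for the nonincreasing function $g(t)=\min\{1,2y_*/t\}$. Lemma 3.2 now gives

$$c^Tz\ \le\ 2\sum_ig(S_i)(S_i-S_{i-1})\ \le\ 2\int_0^{2\alpha y_*}g(t)\,dt\ =\ 4(1+\ln\alpha)y_*.\qquad∎$$

## 5 Discussion

Doubling was chosen for ease of reading. For rational $\varepsilon>0$, replace $2d_j$ by $\lceil(1+\varepsilon)d_j\rceil$ throughout and put $\theta=\varepsilon/(1+\varepsilon)$. The lower bound $b_i/2$ in Lemma 3.1 and in (5) becomes $\theta b_i$, and Lemma 3.2 is unchanged. Both theorems then hold with $z\le\lceil(1+\varepsilon)d\rceil$ and with $2/\theta=2(1+1/\varepsilon)$ in place of the constant 4. This is the dependence on $\varepsilon$ obtained in [4].

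The longer proofs give more in other directions. The decomposition of [8, 2] accepts any LP-based algorithm for the underlying $(0,1)$ programs, so it can exploit special structure in the matrix. The bounds of [4, 3] have better leading constants, improve when the requirements are large, and allow $\alpha$ to be replaced by the largest column sum of the normalized matrix. We do not know whether a greedy argument as short as the one above can achieve the last two of these refinements.
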